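# Coherent Lower Probabilities with Small Atoms Are Nearly Extreme, and Most Non-Atomic Ones Are Extreme

Claude

*Autonomous unpublished manuscript*

## Abstract

The coherent lower probabilities on an algebra of events form a compact convex set. We show that its extreme points come close, uniformly over all events, to every model with sufficiently small atoms. If each of $n$ elementary events has upper probability at most $\delta$, then a single vertex of the coherence polytope lies within $O(\delta\log n)$. If the algebra is infinite and the space has a finite partition into events of upper probability at most $\delta$, then the distance to the extreme points is at most $2\delta$. Under a continuity condition it is at most $\delta$, which is optimal. Among the non-atomic models, the extreme ones contain a dense $G_\delta$ set. The same results hold for lower previsions on the normalized simple gambles with values in a prescribed set.

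## 1 INTRODUCTION

Suppose that a subject describes her uncertainty by a coherent lower prevision (Walley 1991). A mixture of two such models is coherent again, so she may try to build her model out of *extreme* ones, which cannot be obtained by mixing others. Whether this helps her depends on how special the extreme models are and on how many of them she needs.

In the familiar finite cases they are very special. The extreme probabilities and the extreme belief functions take only the values zero and one on events. They are therefore far from any model that spreads its mass thinly.

For coherent lower previsions on a finite set of simple gambles, Quaeghebeur (2010) gave a finite list of constraints and used it to compute the vertices of the polytope they define. This built on work by Quaeghebeur & De Cooman (2008). For lower probabilities on two, three, four and five elementary events he reports 3, 8, 402 and more than 1743093 vertices. He names approximation as an application, but notes that it would rest on a costly decomposition into vertices.

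The facets of this polytope have since been described, and tests for extremality have been developed, in the equivalent language of exact games (Studený & Kratochvíl 2017, 2022). Large families of extreme rays are known for the related submodular cone (Loho et al. 2025). On arbitrary spaces, Maaß (2003) represents coherent lower previsions as integrals over the extreme ones. None of these results says how far a given model is from an extreme one.

We show that this distance is small whenever the model has sufficiently small atoms. Let $\alpha$ be the infimum of those $\delta$ for which the space has a finite partition into events of upper probability at most $\delta$. For coherent lower probabilities and the uniform distance, we prove the following.

(a) On a space of $n$ points, some vertex lies within $O(\alpha\log n)$. For rational data it can be computed in time polynomial in the length of the model's table of values (Theorem 1).

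(b) If all but $h$ of the $n$ points have upper probability at most $\delta$, a mixture of at most $2^h+2$ vertices lies within $O(\delta\log n)$ (Theorem 2).

(c) On an infinite algebra, the distance to the extreme points is at most $2\alpha$. It is at most $\alpha$ if upper probabilities tend to zero along disjoint sequences of events, and this bound is attained (Theorem 3 and §3.4).

(d) Among the models with $\alpha=0$, the extreme ones are dense, and in the sense of Baire category almost all are extreme (Theorem 4).

We prove these results for a class of domains that also includes the values-based gambles of Quaeghebeur (2010, §3.3). In (b), the base 2 then becomes the number of values.

The closest earlier result is due to De Bock & De Cooman (2015). For lower previsions on *all* gambles on a finite space of at least four points, they show that most fully imprecise models, those giving every singleton lower probability zero, are extreme. They use the fact that most convex bodies of dimension at least three are Minkowski indecomposable. This argument does not carry over to events, because restricting the domain can destroy extremality. Indeed, their statement fails for events, even on infinite spaces (Proposition 2). Density theorems of a similar kind are known for convex functions (Johansen 1974) and cut-generating functions (Basu et al. 2018).

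**Overview** In Section 2, we construct step by step a coherent lower prevision whose tight constraints confine an extreme point to a neighborhood of the given model. In Section 3, we apply the construction to finite, infinite and non-atomic models, and give lower bounds. Section 4 contains conclusions and open questions.

**Notation** The events form a nontrivial algebra $\mathcal A$ of subsets of $\Omega$. If $\Omega$ is finite, $\mathcal A$ is its power set. Gambles are $\mathcal A$-measurable and take finitely many values. We identify an event $A$ with its indicator $I_A$ when it is the argument of a prevision.

We fix a set of values $V$ with $\{0,1\}\subseteq V\subseteq[0,1]$, and let
$$\mathcal K:=\{f: f\text{ is a }V\text{-valued gamble},\ \min f=0,\ \max f=1\}.$$
The choice $V=\{0,1\}$ gives lower probabilities, and an evenly spaced $V$ gives values-based gambles.

Linear previsions are expectations under finitely additive probabilities; $P_\omega$ is evaluation at $\omega$. A lower prevision $\underline P$ on $\mathcal K$ is coherent iff it is the lower envelope of a nonempty set of linear previsions. In that case $\underline P(f)=\min_{p\in\mathcal M_{\underline P}}p(f)$, where the credal set $\mathcal M_{\underline P}$ consists of the linear previsions that dominate $\underline P$ (Walley 1991, §3.3). The upper probability of $A$ is $\overline P(A)=\max_{p\in\mathcal M_{\underline P}}p(A)$. For nontrivial $A$ it equals $1-\underline P(\Omega\setminus A)$.

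The set $\mathcal C\subseteq[0,1]^{\mathcal K}$ of coherent lower previsions is convex and closed under pointwise limits (Walley 1991, §2.6), and hence compact for pointwise convergence. 'Extreme' means extreme in $\mathcal C$ unless we say otherwise. By the Krein–Milman theorem, every nonempty pointwise closed face of $\mathcal C$ contains an extreme point.

With $\|\cdot\|$ the supremum norm over $\mathcal K$, we put
$$d(\underline P):=\inf\{\|\underline E-\underline P\|:\underline E\text{ extreme}\},\qquad \alpha(\underline P):=\inf_{\mathcal D}\max_{D\in\mathcal D}\overline P(D),$$
where $\mathcal D$ ranges over the finite partitions of $\Omega$ into events. Always $d\le1$. On a finite space, $\alpha(\underline P)=\max_\omega\overline P(\{\omega\})$. We call $\underline P$ *non-atomic* if $\alpha(\underline P)=0$.

## 2 CONFINING AN EXTREME POINT

In this section, we first single out the constraints we need and show them at work in a toy example (§2.1). We then associate finitely many auxiliary functions with a given model (§2.2), give them addresses (§2.3), and store them in one coherent lower prevision (§2.4). Finally, we show that its tight constraints suffice to recover the model approximately (§2.5–§2.6).

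### 2.1 SIMPLE CONSTRAINTS & A TOY EXAMPLE

Every coherent $\underline E$ satisfies the following constraints, whenever the gambles that appear belong to $\mathcal K$:

(i) $\underline E(f)\ge0$;

(ii) $\underline E(f')-\underline E(f)\ge0$ if $f\le f'$;

(iii) $\underline E(f)+\overline E(C)-\underline E(f+I_C)\ge0$ for a nontrivial event $C$.

Each left-hand side is an affine function of at most three components of $\underline E$.

As a toy example, let $V=\{0,1\}$ and $|\Omega|=n\ge3$. The lower envelope of the uniform distributions on subsets of size $n-1$ gives a nonempty event $A$ the value $(|A|-1)/(n-1)$. It lies within $1/n$ of the uniform distribution on $\Omega$. Constraint (i) is tight on singletons, and (iii) is tight when a point is added to a nonempty event.

Let $\underline E$ be any coherent lower probability for which these constraints are tight. Then $\underline E(\{\omega,\omega'\})=\overline E(\{\omega\})=\overline E(\{\omega'\})$, so all singletons have the same upper probability $v$. It follows that $\underline E(A)=(|A|-1)v$ for nontrivial $A$. Taking $|A|=n-1$ gives $(n-2)v=1-v$, so $v=1/(n-1)$. Our example is therefore a vertex.

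The reason is that every increment equals zero or one common unit. This mechanism is familiar from the extremality of connected matroids (Nguyen 1978). A general model has arbitrary increments, so we will divide them into many small steps, of which all but one equal zero or a common unit.

### 2.2 LAYERS

For the rest of Section 2, fix a coherent $\underline P$, a number $0<\delta\le1$, and a partition of $\Omega$ into events
$$H,\quad D_1,\dots,D_R,\quad C_*,C_0,C_1,\dots,C_k .$$
Here $R\ge1$, and only $H$ may be empty. It is needed only for Theorem 2. We call the $C$'s *control cells*, write $Y$ for their union, and put $X:=\Omega\setminus Y$. We assume that
$$\overline P(Y)=0\quad\text{and}\quad\overline P(D_r)\le\delta\ \text{ for all }r. \tag{1}$$
Section 3 shows how to arrange this. Also fix an integer $N\ge2R$, and put
$$u:=\delta/N,\qquad \eta:=Ru,\qquad\text{so that } u\le\eta\le\delta/2 .$$

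Let $\mathcal G$ be the set of $V$-valued gambles that vanish on $Y$. For $g\in\mathcal G$, put
$$W(g):=\min_{p\in\mathcal M_{\underline P}}p(g),\qquad g^r:=gI_{\Omega\setminus D_r}.$$
By (1), $\underline P(f)=W(fI_X)$ for $f\in\mathcal K$, and $0\le W(g)-W(g^r)\le\delta$.

*Definition 1.* For $1\le r\le R$ and $0\le t\le N$, the *layer* with label $(r,t)$ is the function
$$W_{(r,t)}(g):=\min\{W(g),\,W(g^r)+tu\}.$$
All layers $W_{(r,N)}$ equal $W$, and we identify their labels with a single label $\top$. A *link* is an ordered pair of labels of the form $(\ell,\ell)$ or $((r,t),(r,t+1))$. Its entries are its *lower* and *upper* label. ◁

There are $2RN+1$ links. For each link $(\ell,\ell')$,
$$W_\ell\le W_{\ell'}\le\min\{W,\,W_\ell+u\}.\tag{2}$$

### 2.3 ADDRESSES

*Definition 2.* An *address system of quality* $c\in(0,1]$ assigns a nonempty set $S_e\subseteq\{1,\dots,k\}$ to each link $e$, in such a way that
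$$|S_{e''}\setminus(S_e\cup S_{e'})|\ge c\,|S_{e''}|$$
for all links $e,e',e''$ with $e''\notin\{e,e'\}$. ◁

These are superimposed codes in the sense of Kautz & Singleton (1964). The following construction is standard.

*Lemma 1 (Existence of addresses).* There is an address system of quality $1$ with $k=2RN+1$. If $m$ is an integer with $2^m\ge2RN+1$, there is one of quality $1/2$ with $k=256m$. ◁

*Proof.* For the first claim, use distinct singletons.

For the second, consider the $2^{8m}$ words of length $m$ over an alphabet of 256 letters. At most $2^m256^{3m/4}=2^{7m}$ of them agree with a given word in $m/4$ or more positions. A greedy choice therefore yields $2^m$ words of which any two agree in fewer than $m/4$ positions. Give each link its own word $w$, and take the set of pairs $(i,w_i)$ as its address. ∎

Fix an address system of quality $c$, and put
$$\beta:=u+(1/c-1)\delta .$$
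For each $j\in\{*,0,1,\dots,k\}$, fix a linear prevision $\rho_j$ with $\rho_j(C_j)=1$. For each link $e$, define
$$\pi_e:=\frac1{|S_e|}\sum_{j\in S_e}\rho_j,\qquad Z_e:=C_*\cup\bigcup_{j\in\{1,\dots,k\}\setminus S_e}C_j,\qquad Z_e^+:=Z_e\cup C_0 .$$
Then $\pi_e(Z_e^+)=0$, whereas $\pi_{e''}(Z_e\cap Z_{e'})\ge c$ for $e''\notin\{e,e'\}$.

### 2.4 STORING THE LAYERS

Take $p\in\mathcal M_{\underline P}$, a link $e$ and a label $\ell=(r,t)$, reading $\top$ as $(1,N)$. We remove the mass that $p$ puts on $D_r$, place up to $tu$ of it on $C_*$, and distribute the rest according to $\pi_e$. This gives the linear prevision
$$p_{\ell,e}(f):=p(fI_{\Omega\setminus D_r})+\min\{p(D_r),tu\}\,\rho_*(f)+\max\{p(D_r)-tu,0\}\,\pi_e(f).$$
Put
$$Q_{\ell,e}(f):=\inf_{p\in\mathcal M_{\underline P}}\min\{p(f),\,p_{\ell,e}(f)\}.$$

*Definition 3.* For a link $e=(\ell,\ell')$, let
$$F_e:=\min\big\{Q_{\ell,e}+(\beta-u)\pi_e+u\rho_0,\ \ Q_{\ell',e}+\beta\pi_e\big\}.$$
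Let $F:=\min_eF_e$ and $\underline E_0:=F/(1+\beta)$ on $\mathcal K$. ◁

The function $F$ is a lower envelope of positive linear functionals of total mass $1+\beta$, so $\underline E_0$ is coherent.

*Lemma 2 (Storage).* Let $g\in\mathcal G$, and let $e$ and $e'$ be links, possibly equal.

- If both have lower label $\ell$, then $F(g+I_{Z_e\cap Z_{e'}})=W_\ell(g)$.
- If both have upper label $\ell'$, then $F(g+I_{Z_e^+\cap Z_{e'}^+})=W_{\ell'}(g)$.

Moreover, if $r_0$ maximizes $\overline P(D_r)$, then
$$\overline E_0(C_0)=\frac{u}{1+\beta},\qquad F(I_X)=W_{(r_0,0)}(I_X)\ge1-\delta,\qquad\overline E_0(Y)\le\delta+\beta.\tag{3}$$
◁

*Proof.* Let $Z$ be either of the two intersections. It contains $C_*$ and misses the cells indexed by $S_e$, so $g+I_Z\in\mathcal K$. For any $p\in\mathcal M_{\underline P}$, any label $\lambda=(r,t)$ and any link $e''$, we have $p(g+I_Z)=p(g)$ and
$$p_{\lambda,e''}(g+I_Z)=p(g^r)+\min\{p(D_r),tu\}+\max\{p(D_r)-tu,0\}\,\pi_{e''}(Z).\tag{4}$$
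We will also use that $p(g^r)+p(D_r)\ge p(g)$.

If $e''\notin\{e,e'\}$, then $\pi_{e''}(Z)\ge c$, so (4) is at least $p(g)-(1-c)\delta$. Since $(\beta-u)c=(1-c)\delta$, we get $F_{e''}(g+I_Z)\ge W(g)$.

If $e''\in\{e,e'\}$, then $\pi_{e''}(Z)=0$, so
$$Q_{\lambda,e''}(g+I_Z)=\inf_p\min\{p(g),\ p(g^r)+p(D_r),\ p(g^r)+tu\}=W_\lambda(g).$$
Writing $e''=(\lambda,\lambda')$, we find
$$F_{e''}(g+I_Z)=\min\{W_\lambda(g)+u\rho_0(Z),\ W_{\lambda'}(g)\}.$$
By (2), this is $W_\lambda(g)$ if $Z$ misses $C_0$, and $W_{\lambda'}(g)$ if $Z$ contains $C_0$. Neither exceeds $W(g)$, which proves the first two claims.

The functionals that define $F$ give $C_0$ mass $0$ or $u$, and both values occur. This is the first part of (3). Next, $Q_{(r,t),e}(I_X)=1-\overline P(D_r)$, so $F(I_X)=1-\overline P(D_{r_0})=W(I_{X\setminus D_{r_0}})$. This gives the second part, and the third follows from it. ∎

### 2.5 RECOVERING THE MODEL

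*Definition 4.* A *tie* is a constraint of type (i), (ii) or (iii) that holds with equality for $\underline E_0$. The *slack* $\sigma(\underline E)$ of $\underline E\in\mathcal C$ is the supremum of the left-hand sides of the ties, evaluated at $\underline E$. We put $\mathcal F:=\{\underline E\in\mathcal C:\sigma(\underline E)=0\}$. ◁

The set $\mathcal F$ is a pointwise closed face of $\mathcal C$ that contains $\underline E_0$. The left-hand sides are affine and nonnegative on $\mathcal C$, so
$$\sigma(\underline E)\le3\|\underline E-\underline E_0\|,\qquad \sigma(\underline E_1)\le2\,\sigma\big(\tfrac12\underline E_1+\tfrac12\underline E_2\big)\tag{5}$$
for all $\underline E,\underline E_1,\underline E_2\in\mathcal C$.

For $\underline E\in\mathcal C$, define a *scale* and a family of *errors*:
$$\theta:=\overline E(C_0)/u,\qquad \Delta_\ell(g):=\underline E(g+I_{Z_{(\ell,\ell)}})-\theta\,W_\ell(g).$$
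These are affine, pointwise continuous functions of $\underline E$. At $\underline E_0$, the scale is $1/(1+\beta)$ and all errors vanish.

Two gambles in $\mathcal K$ that agree on $X$ differ by at most $I_Y$. Hence
$$|\underline E(f)-\theta\underline P(f)|\le\overline E(Y)+|\Delta_\top(fI_X)|\qquad\text{for all }f\in\mathcal K.\tag{6}$$
The next lemma bounds the last term.

*Lemma 3 (Recovery).* There is a constant $\kappa$, depending only on $R$ and $N$, such that for all $\underline E\in\mathcal C$, $g\in\mathcal G$ and $r$,
$$|\Delta_{(r,0)}(g)-\Delta_\top(g^r)|\le\kappa\sigma(\underline E),\tag{7}$$
$$|\Delta_\top(g)-\Delta_\top(gI_H)|+|\Delta_\top(0)|\le\theta\eta+\kappa\sigma(\underline E).\tag{8}$$
◁

*Proof.* Write $a\approx b$ if $|a-b|$ is at most $\sigma(\underline E)$ times a constant depending only on $R$ and $N$.

Let $e=(\ell,\ell')$ be a link. By Lemma 2, $F$ has the same value at $g+I_Z$ for $Z=Z_e$, for $Z=Z_{(\ell,\ell)}$, and for their intersection. Two ties of type (ii) therefore give
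$$\underline E(g+I_{Z_e})\approx\underline E(g+I_{Z_{(\ell,\ell)}}).$$
The same argument for upper labels, followed by one more tie of type (ii), gives
$$\underline E(g+I_{Z_e^+})\approx\underline E(g+I_{Z^+_{(\ell',\ell')}})\approx\underline E(g+I_{Z_{(\ell',\ell')}}).$$
Consequently,
$$\Delta_{\ell'}(g)-\Delta_\ell(g)\approx\big[\underline E(g+I_{Z_e^+})-\underline E(g+I_{Z_e})\big]-\theta\big[W_{\ell'}(g)-W_\ell(g)\big].\tag{9}$$

By (ii) and (iii), the first bracket lies in $[0,\theta u]$. By (2), the second lies in $[0,u]$. So the right-hand side of (9) has absolute value at most $\theta u$. In two cases we can say more.

- If the second bracket is $0$, then (ii) is a tie for this pair of gambles, and the first bracket is $\approx0$.
- If the second bracket is $u$, then by (3) constraint (iii) with $C=C_0$ is a tie, and the first bracket is $\approx\theta u$.

In both cases $\Delta_{\ell'}(g)\approx\Delta_\ell(g)$.

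Now fix $g$ and $r$. Of the $N$ increments $W_{(r,t+1)}(g)-W_{(r,t)}(g)$, at most one lies strictly between $0$ and $u$. Summing (9) over $t$ gives
$$\Delta_\top(g)-\Delta_{(r,0)}(g)\approx x\quad\text{for some }x\text{ with }|x|\le\theta u.\tag{10}$$

For the gamble $g^r$ all these increments vanish, so $\Delta_\top(g^r)\approx\Delta_{(r,0)}(g^r)$. Furthermore, $g^r\le g$ and $W_{(r,0)}(g^r)=W_{(r,0)}(g)$. A tie of type (ii) thus gives $\Delta_{(r,0)}(g^r)\approx\Delta_{(r,0)}(g)$. This proves (7).

By (7) and (10), replacing $g$ by $g^r$ changes $\Delta_\top$ by at most $\theta u$ plus a constant times $\sigma(\underline E)$. Doing so for $r=1,\dots,R$ in turn leads from $g$ to $gI_H$. Finally, $W(0)=0$, so a tie of type (i) gives $\Delta_\top(0)\approx0$. This proves (8). ∎

### 2.6 THE RESULTING ESTIMATES

*Proposition 1.* In the setting of §2.2–§2.5, the following hold.

(a) If $H=\emptyset$, then both $\underline E_0$ and some extreme point lie within $\delta+2\beta+6\eta$ of $\underline P$.

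(b) If $H=\emptyset$, there is a $\tau>0$ such that any two coherent lower previsions whose midpoint is within $\tau$ of $\underline E_0$ both lie within $5\delta+4\beta+4\eta$ of $\underline P$.

(c) If $V$ and $H$ are finite, then a convex combination of at most $|V|^{|H|}+2$ extreme points lies within $\delta+2\beta+\eta$ of $\underline P$. ◁

*Proof.* First let $H=\emptyset$ and $\underline E\in\mathcal C$, and put $\gamma:=\theta\eta+\kappa\sigma(\underline E)$. By (8), $|\Delta_\top|\le\gamma$. Since $W(I_X)=1$, the number $\theta+\Delta_\top(I_X)$ is the lower probability under $\underline E$ of an event containing $X$. Hence
$$1-\overline E(Y)-\gamma\le\theta\le1+\gamma.\tag{11}$$

(a) Consider any $\underline E\in\mathcal F$ with $\theta\ge1/(1+\beta)$. Then $\gamma=\theta\eta$, so (11) gives $\theta\le1/(1-\eta)$. By (3), there is a tie between $I_X$ and $I_X+I_{Z_{(\ell,\ell)}}$ for $\ell=(r_0,0)$. Together with (7), this gives
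$$1-\overline E(Y)=\theta W_{(r_0,0)}(I_X)+\Delta_{(r_0,0)}(I_X)\ge\theta(1-\delta)-\theta\eta .$$
Substituting in (6), we find
$$\|\underline E-\underline P\|\le|1-\theta|+(1-\theta)+\theta(\delta+2\eta)\le2\beta+\frac{\delta+2\eta}{1-\eta}\le\delta+2\beta+6\eta .$$
This applies to $\underline E_0$. It also applies to every maximizer of $\theta$ on $\mathcal F$. These maximizers form a nonempty pointwise closed face of $\mathcal C$, so one of them is extreme.

(b) By (11), $\gamma\le(1+\gamma)\eta+\kappa\sigma(\underline E)$, and so $\gamma\le2\eta+2\kappa\sigma(\underline E)$. Combining (6) and (11), every $\underline E\in\mathcal C$ satisfies
$$\|\underline E-\underline P\|\le2\overline E(Y)+2\gamma\le2\overline E(Y)+4\eta+4\kappa\sigma(\underline E).$$
Suppose that the midpoint of $\underline E_1$ and $\underline E_2$ is within $\tau$ of $\underline E_0$. Then $\sigma(\underline E_i)\le6\tau$ by (5), and $\overline E_i(Y)\le2(\delta+\beta+\tau)$ by (3). So $\tau:=\delta/(4+24\kappa)$ works.

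(c) Let $\Phi$ map $\underline E\in\mathcal F$ to the vector whose entries are $\theta$, $\overline E(Y)$, and the errors $\Delta_\top(g)$ for the nonzero $g\in\mathcal G$ that vanish outside $H$. It is a continuous affine map into a space of dimension at most $|V|^{|H|}+1$.

The preimage of an extreme point of the compact convex set $\Phi(\mathcal F)$ is a closed face of $\mathcal F$, and so contains an extreme point of $\mathcal C$. By Carathéodory's theorem, there is therefore a convex combination $\underline E\in\mathcal F$ of at most $|V|^{|H|}+2$ extreme points such that $\Phi(\underline E)=\Phi(\underline E_0)$.

For this $\underline E$ we have $\theta=1/(1+\beta)$ and $\overline E(Y)\le\delta+\beta$, and (8) gives $|\Delta_\top|\le\eta$. The claim follows from (6). ∎

## 3 DISTANCES TO THE EXTREME POINTS

In this section, we apply Proposition 1 to finite spaces (§3.1), infinite algebras (§3.2) and non-atomic models (§3.3). We then show that atoms are a real obstacle (§3.4).

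To obtain assumption (1), we *empty* an event $Y$ into an event $D$ disjoint from it. Given a linear prevision $\rho$ with $\rho(D)=1$, this means replacing $\underline P$ by
$$\underline P'(f):=\min_{p\in\mathcal M_{\underline P}}\big[p(fI_{\Omega\setminus Y})+p(Y)\rho(f)\big].$$
The result is coherent and satisfies
$$\|\underline P'-\underline P\|\le\overline P(Y),\qquad\overline P{}'(Y)=0,\qquad\overline P{}'(D)=\overline P(D\cup Y).\tag{12}$$
Events disjoint from $D\cup Y$ keep their upper probabilities. In §3.1 and §3.2, we take $\rho$ and the $\rho_j$ to be point evaluations.

### 3.1 FINITE POSSIBILITY SPACES

Let $|\Omega|=n$, and put $s_n:=256\lceil2\log_2(2n)\rceil+2$. We have not tried to optimize the constants.

*Theorem 1 (One vertex).* Every coherent $\underline P$ on $\mathcal K$ satisfies
$$d(\underline P)\le8(s_n+1)\,\alpha(\underline P).$$
More precisely, $d(\underline P)\le8\big(\alpha(\underline P)+\overline P(Y)\big)$ for every proper subset $Y$ of $\Omega$ with $s_n$ elements.

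If $V$ is finite and $V$ and $\underline P$ are rational, then a vertex within these bounds can be computed in time polynomial in the length of the table $(f,\underline P(f))_{f\in\mathcal K}$. ◁

*Proof.* Given $Y$, put $\delta:=\alpha(\underline P)+\overline P(Y)$. We may assume that $\delta\le1$. Empty $Y$ into a point outside it. Use the points of $Y$ as control cells and the other points as $D_1,\dots,D_R$, with $H=\emptyset$. Then (1) holds for $\underline P'$.

Take $N=2R$. There are $4R^2+1\le4n^2$ links, so Lemma 1 provides addresses of quality $1/2$ with $k=s_n-2$. Here $\eta=\delta/2$ and $\beta\le3\delta/2$. Proposition 1(a) gives a vertex within $7\delta$ of $\underline P'$, and hence within $8\delta$ of $\underline P$.

If $n>s_n$, the first bound follows because $\overline P(Y)\le s_n\alpha(\underline P)$. If $n\le s_n$, it is trivial, because $\alpha(\underline P)\ge1/n$.

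We turn to the computation. In the trivial cases, any $P_\omega$ will do. Otherwise, each value of $\underline P'$ is given by a linear program. Each value of $Q_{(r,t),e}$ is given by at most three linear programs, on distinguishing $p(D_r)\le tu$ from $p(D_r)\ge tu$. So $\underline E_0$ and its $O(|\mathcal K|^2)$ ties can be found in polynomial time.

A vector $\underline E$ is coherent iff there are mass functions $p_f$, one for each $f\in\mathcal K$, such that $p_f(f)=\underline E(f)\le p_{f'}(f)$ for all $f,f'\in\mathcal K$. Add the ties to this system as equations. Then maximize $\theta$ and, after it, the components of $\underline E$ lexicographically. The result is a vertex that maximizes $\theta$ on $\mathcal F$. All these optima are attained at vertices of the same rational polytope, so their bit lengths are polynomially bounded. ∎

For example, any lower envelope of mass functions bounded by $K/n$ lies within $O(K\log n/n)$ of a vertex.

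Carathéodory's theorem allows an exact decomposition to use as many as $|\mathcal K|+1$ vertices. For an approximate one, the number needed depends only on the heavy points.

*Theorem 2 (Few heavy points).* Let $V$ be finite, let $\underline P$ be coherent, and let $\varepsilon>0$. Suppose that all but $h$ of the $n$ points have upper probability at most $\varepsilon$. Then a convex combination of at most $|V|^h+2$ vertices lies within $8(s_n+1)\varepsilon$ of $\underline P$. ◁

*Proof.* Let $H$ be the set of exceptional points and $\delta:=(s_n+1)\varepsilon$. We may assume that $\delta\le1$.

If more than $s_n$ points lie outside $H$, choose $Y$ and the receiving point outside $H$. Let the $D_r$ be the singletons outside $H\cup Y$, and continue as in the previous proof, using Proposition 1(c).

Otherwise $\overline P(\Omega\setminus H)<\delta\le1$, so $H$ is nonempty and we can empty $\Omega\setminus H$ into it. The result lies in the face of $\mathcal C$ given by $\overline E(\Omega\setminus H)=0$. On this face $\underline E(f)$ depends only on $f|_H$, so its dimension is at most $|V|^h$. Now apply Carathéodory's theorem. ∎

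### 3.2 INFINITE ALGEBRAS

The logarithm in Theorem 1 is the cost of finding control cells. In an infinite algebra, a single small event supplies as many as we like.

We call $\underline P$ *exhaustive* if $\overline P(A_j)\to0$ for every sequence of pairwise disjoint events $A_j$. Every linear prevision is exhaustive. So is every model on a $\sigma$-algebra whose upper probability is continuous from above at $\emptyset$.

*Theorem 3 (The atom bound).* If $\mathcal A$ is infinite, then every coherent $\underline P$ on $\mathcal K$ satisfies $d(\underline P)\le2\alpha(\underline P)$. If $\underline P$ is also exhaustive, then $d(\underline P)\le\alpha(\underline P)$. ◁

*Proof.* We may assume that $\alpha(\underline P)<1$. Choose $\delta\in(\alpha(\underline P),1]$, a partition into $R$ nonempty events of upper probability at most $\delta$, and an integer $N\ge2R$.

Some part $D$ contains infinitely many events, and hence an infinite sequence of pairwise disjoint nonempty events. Use $2RN+3$ of them as control cells, and empty their union $Y$ into the nonempty event $D\setminus Y$. By (12), assumption (1) holds with $H=\emptyset$ and with $D\setminus Y$ in place of $D$.

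Use addresses of quality $1$, so that $\beta=u\le\eta$. Proposition 1(a) gives
$$d(\underline P)\le\overline P(Y)+\delta+8R\delta/N .$$
Always $\overline P(Y)\le\delta$. If $\underline P$ is exhaustive, we can make $\overline P(Y)$ arbitrarily small by taking the control cells late in the sequence. Let $N\to\infty$, and then $\delta\downarrow\alpha(\underline P)$. ∎

### 3.3 NON-ATOMIC MODELS

By Theorem 3, every non-atomic model is a uniform limit of extreme ones. The approximating models may have atoms, however. We now show that they can be chosen non-atomic, and that extremality is in fact typical.

Call a set $\mathcal N\subseteq\mathcal C$ *hereditary* if it contains every coherent $\underline E$ such that $\overline E\le K\overline P$ on $\mathcal A$, for some $\underline P\in\mathcal N$ and some finite $K$. The following are uniformly closed hereditary sets of non-atomic models:

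- the set of all non-atomic models;
- for an atomless probability measure $\mu$ on a $\sigma$-algebra $\mathcal A$, the set of models with $\overline P(A)\to0$ as $\mu(A)\to0$.

*Theorem 4 (Generic extremality).* Let $\mathcal N$ be a uniformly closed hereditary set of non-atomic coherent lower previsions on $\mathcal K$. Then $\mathcal N$, with the uniform metric, has a dense $G_\delta$ subset consisting of extreme points of $\mathcal C$. ◁

*Proof.* For $\varepsilon>0$, consider the models in $\mathcal N$ that are not the midpoint of two elements of $\mathcal C$ more than $\varepsilon$ apart. Let $\mathcal O_\varepsilon$ be the interior of this set in $\mathcal N$. Every element of $\bigcap_{j\ge1}\mathcal O_{1/j}$ is extreme. Since $\mathcal N$ is complete, Baire's theorem reduces the proof to showing that each $\mathcal O_\varepsilon$ is dense.

Fix $\underline P\in\mathcal N$, $p_0\in\mathcal M_{\underline P}$ and $0<\delta\le\min\{1,\varepsilon/18\}$. Partition $\Omega$ into $R$ nonempty events of upper probability at most $\delta$, and put $N=2R$.

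Some part $D$ has $p_0(D)>0$. Because $p_0\le\overline P$, there are finite partitions into events of arbitrarily small $p_0$-probability. So $D$ can be split into $2RN+4$ events of positive $p_0$-probability. Use all but one as control cells, and empty their union into the remaining one. For $\rho$ and the $\rho_j$, take $p_0$ conditioned on the corresponding events.

Apply the construction to $\underline P'$, with $H=\emptyset$ and addresses of quality $1$. Then $\beta\le\eta=\delta/2$. Each of $\rho$ and the finitely many $\rho_j$ is bounded on events by a constant times $\overline P$. Hence so is $\overline E_0$, and $\underline E_0\in\mathcal N$.

By (12) and Proposition 1(a), $\|\underline E_0-\underline P\|\le6\delta$. By Proposition 1(b), two coherent lower previsions whose midpoint is sufficiently close to $\underline E_0$ both lie within $9\delta$ of $\underline P'$. They are then at most $18\delta\le\varepsilon$ apart, so $\underline E_0\in\mathcal O_\varepsilon$. Since $\delta$ can be arbitrarily small, $\mathcal O_\varepsilon$ is dense. ∎

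### 3.4 ATOMS AS OBSTACLES

**Precise atoms** Let $\{\omega\}$ be an event. Every extreme $\underline E$ satisfies $\underline E(\{\omega\})\in\{0,1\}$. In the finite case, this is Proposition 1 of Quaeghebeur (2010).

In general, suppose that $x:=\underline E(\{\omega\})$ lies strictly between zero and one. Every $p\in\mathcal M_{\underline E}$ has the form $xP_\omega+(1-x)p'$ with $p'$ a linear prevision. So $\underline E=xP_\omega+(1-x)\underline E'$ with $\underline E'$ coherent. As $\underline E\ne P_\omega$, it is not extreme.

Now let $P=\delta P_\omega+(1-\delta)\mu$, with $\mu$ a non-atomic linear prevision and $0<\delta\le1/2$. The observation above and Theorem 3 give
$$d(P)=\alpha(P)=\delta .$$
So the second bound of Theorem 3 is optimal. In the same way, every mass function on a finite space with $\alpha\le1/2$ has $d\ge\alpha$. So Theorem 1 is optimal up to a factor $O(\log n)$.

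**Imprecise atoms** One might hope that it suffices for singletons to have *lower* probability zero, as in the theorem of De Bock & De Cooman (2015). For events it does not, however large the space is. Write $\underline P_{ab}:=\min\{P_a,P_b\}$.

*Proposition 2.* Let $V=\{0,1\}$, let $\{a\}$ and $\{b\}$ be distinct events, and let $\underline Q$ be coherent with $\overline Q(\{a,b\})=0$. For $0<\delta\le1/2$, the model $\underline P:=\delta\underline P_{ab}+(1-\delta)\underline Q$ satisfies $d(\underline P)\ge\delta/5$. ◁

*Proof.* Let $\underline E$ be coherent with $\varepsilon:=\|\underline E-\underline P\|<\delta/5$. Put
$$x:=(\delta-5\varepsilon)/2,\qquad\underline E':=(\underline E-x\underline P_{ab})/(1-x).$$
We show that $\underline E'$ is coherent. Since $\|\underline P_{ab}-\underline P\|\ge1-\delta>\varepsilon$, we have $\underline E\ne\underline P_{ab}$, and it follows that $\underline E$ is not extreme.

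Let $A$ be an event, and choose $p\in\mathcal M_{\underline E}$ with $p(A)=\underline E(A)$. As $p(\{a,b\})\ge\delta-\varepsilon$, we may assume by symmetry that $p(\{a\})\ge x+2\varepsilon$. If an event $B$ contains $a$ but not $b$, then $\underline P(B\setminus\{a\})=\underline P(B)$, and so
$$p(B)\ge x+2\varepsilon+\underline P(B)-\varepsilon\ge x+\underline E(B).$$
In particular, $A$ is not such an event. On all other events, $P_a$ and $\underline P_{ab}$ agree. Hence the linear prevision $(p-xP_a)/(1-x)$ dominates $\underline E'$ and agrees with it at $A$. So $\underline E'$ is a lower envelope of linear previsions. ∎

If $\underline Q$ is non-atomic, then $\underline P$ gives every singleton lower probability zero and has $\alpha(\underline P)=\delta$. Its distance to the extreme points lies between $\delta/5$ and $2\delta$.

## 4 CONCLUSIONS

For events and values-based gambles, we have bounded the distance from a coherent lower prevision to the extreme ones in terms of its largest atom. For exhaustive models on infinite algebras the bound is optimal. Among non-atomic models, extremality is generic.

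This changes the role of extreme points in approximation. When the atoms are small enough, one vertex suffices, and it can be found without vertex enumeration. When a few points are heavy, the number of vertices needed is bounded in terms of those points alone. For the same reason, extreme models cannot all be simple: any uniformly closed property that all of them share is also shared by every non-atomic model.

Our distances concern the values on $\mathcal K$, and we make no claim about natural extensions to other gambles. The constants in the finite case are large, so Theorems 1 and 2 are of asymptotic interest.

Three questions remain open. We do not know whether the factor $\log n$ in Theorem 1 can be removed, or whether the factor $2$ in Theorem 3 is needed for non-exhaustive models. We also lack a full description of the models with atoms that are uniform limits of extreme ones.
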